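# How Many Components Can Structured Partial Orders Identify? A Counting Law for Mixtures of Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank data often combine ranked top-$l_1$ orders, $l_2$-way orders, and choices among up to $l_3$ alternatives. Zhao and Xia showed that, in the worst case, top-$l_1$ and $l_2$-way orders identify only a bounded number of Plackett-Luce components, however large the number $m$ of alternatives is. We determine what happens for almost all parameters, for every random utility model with i.i.d. analytic noise. This class includes the Plackett-Luce and Thurstone models. The observable probabilities span a space of explicit dimension $N$, which does not depend on the noise. For fixed $l_1,l_2,l_3$ and large $m$, we prove that mixtures of $k$ components are generically identifiable when $k<N/m-(m-1)/2$, and not when $k>N/m$. If $l_1\ge5$ or $\max(l_2,l_3)\ge6$, then generic local identifiability holds if and only if $k\le N/m$, and generic identifiability holds for all $k\le N/m-1$.

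## 1 Introduction

Suppose a city consults its residents about $m$ possible projects. Some list their five favorites in order. Others rank the few projects they know, or pick one from a short list. The city believes that its residents fall into $k$ types, and it wants the size and the preferences of each type. How large can $k$ be before the answers stop determining the types?

Zhao and Xia [19] introduced a mixture model for such data, with Plackett-Luce components. They proved that top-$l_1$ and $l_2$-way orders fail to identify it once $2k>l_1+l_2$, and they found four combinations of structures that identify two components. They left arbitrary numbers of components, and general random utility models, as directions for future work.

Their counterexamples are special: within each component, all alternatives but one have equal weights. For mixture models the usual remedy is *generic* identifiability, which disregards a set of parameters of measure zero [4]. This leads to the question of this paper.

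> *How many components does a given combination of structured partial orders generically identify, and does the answer depend on the noise distribution?*

Comparing unknowns with equations gives an upper bound. There are two difficulties in matching it. First, such counts can be far from the truth. For example, a sum of two rank-one symmetric matrices has infinitely many decompositions, whatever its size. Second, the sharp results known for tensors concern algebraic varieties, whereas the probabilities of a random utility model usually have no closed form.

### 1.1 Our Contributions

**The threshold.** Let $D_j$ be the number of derangements of $j$ objects, and let

$$
N=\frac{m!}{(m-l_1)!}+\sum_{j=2}^{l_2}\binom mjD_j+\sum_{j=l_2+1}^{l_3}\binom mj(j-1).\tag{1}
$$

Theorem 1 shows that, for large $m$, the threshold for generic identifiability is $N/m$, up to an additive $(m-1)/2$. When $l_1\ge5$ or $\max(l_2,l_3)\ge6$, it decides every $k$ except $\lfloor N/m\rfloor$, and it proves local identifiability at that value. The table gives examples. Its first four rows are the combinations studied in [19].

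| Structures | Generically identifiable | Not generically identifiable |
|---|---|---|
| top-2 and 2-way | $k\le m-2$ | $k>3(m-1)/2$ |
| top-3 | $k<(m-1)(m-5/2)$ | $k>(m-1)(m-2)$ |
| choice-2,3,4 | $k\le(1-o(1))\,m^3/8$ | $k\ge(1+o(1))\,m^3/8$ |
| 4-way | $k\le(1-o(1))\,3m^3/8$ | $k\ge(1+o(1))\,3m^3/8$ |
| top-$l$, fixed $l\ge5$ | $k<(m-1)!/(m-l)!$ | $k>(m-1)!/(m-l)!$ |

**Independence of the noise.** The same bounds hold for Gumbel, Gaussian, logistic and Student noise, and for any noise after adding an arbitrarily small Gaussian perturbation. We assume neither symmetry nor log-concavity of the noise. The required size of $m$ does not depend on the noise either.

### 1.2 Related Work and Discussions

**Identifiability.** For linear orders, Zhao, Piech and Xia [17] proved generic identifiability of Plackett-Luce mixtures when $k\le\lfloor(m-2)/2\rfloor!$. Zhao, Villamil and Xia [18] proved it for mixtures of random utility models when $m\ge\max(4k-2,6)$. Theorem 3 of [19] transfers the first bound to partial orders with $l_1+l_2$ in place of $m$, so the resulting bound does not grow with $m$. Two-component logit mixtures observed through small choice sets are treated in [9, 15, 16]. Tensor methods [4, 12] handle more components, but they rely on products of conditionally independent events and do not reach the count (1).

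**Techniques.** In geometric language, we prove that certain secant varieties are not defective. The model for such results is the Alexander-Hirschowitz theorem [3]. We adapt several ideas from that literature, and prove the analytic versions that we need.

- Lemma 6 is a form of the stationarity argument of Ådlandsvik [2], as developed by Blomenhofer and Casarotti [5, 6].
- The last step of Theorem 2 uses the differential Horace method [3] and collisions of points (see [10]). Abo et al. [1] combined stationarity with the Horace method for Segre-Veronese varieties.
- Lemma 3 is an analogue of a theorem of Massarenti and Mella [11]. It goes through the Hessian criterion of [7, 8].
- Derangement numbers appear in the analysis of incomplete rankings in [14].

There are two new ingredients. Lemma 5 bounds the degenerate subspaces of observable probabilities, uniformly over noise distributions. Section 5.3 then removes the loss left by stationarity, by letting components approach the uniform distribution at three different speeds.

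## 2 Preliminaries

The alternatives are $[m]=\{1,\dots,m\}$. Let $E=\{\theta\in\mathbb R^m:\sum_i\theta_i=0\}$ and $n=\dim E=m-1$. We identify functions on $E$ with functions on $\mathbb R^m$ that are invariant under adding a constant to all coordinates.

**Definition 1 (Random utility model with analytic noise).** Let $\rho$ be a smooth probability density such that, for some $C$,
$$\int|\rho^{(j)}|\le C^jj!\qquad\text{for all }j\ge1.$$
Given $\theta\in E$, an agent ranks the alternatives in decreasing order of $\theta_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d. with density $\rho$. We write $F$ for the distribution function of $\rho$.

By Cauchy's estimates, the condition holds if $\rho$ extends holomorphically to a strip with bounded $L^1$ norms on horizontal lines. It is preserved by convolution with any distribution. This covers the examples in Section 1.1. Gumbel noise gives the Plackett-Luce model with weights $e^{\theta_i}$.

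A *top-$l$ order* lists the best $l$ alternatives in order. An *$l$-way order* ranks a given set of $l$ alternatives. A *choice-$l$ order* names the best of a given set of $l$ alternatives. Let $P_O(\theta)$ be the probability that the ranking extends the order $O$. For every multi-index $\beta$,

$$
\partial^\beta P_O(\theta)=(-1)^{|\beta|}\int\mathbf 1[\theta+\epsilon\text{ extends }O]\prod_i\rho^{(\beta_i)}(\epsilon_i)\,d\epsilon .\tag{2}
$$

Hence $|\partial^\beta P_O|\le C^{|\beta|}\beta!$, and $P_O$ is analytic. Similarly $F$ is analytic, and therefore strictly increasing.

A property holds for *general* points if it holds outside the zero set of a nonzero analytic function. That zero set is closed and has measure zero. A matrix with analytic entries attains its maximal rank at general points.

The group $S_m$ acts by relabeling the alternatives. The *level* of its irreducible representation with shape $\lambda$ is $m-\lambda_1$. We use the following standard facts, which follow from Young's rule, the hook formula and the construction of Specht modules [13]. Here $l$ is fixed and $2j\le m$.

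- **(R1)** The permutation module on ordered $l$-tuples of distinct alternatives is a sum of $O(1)$ irreducibles, all of level at most $l$. An irreducible of level $j\le l$ has dimension $\Theta(m^j)$.
- **(R2)** An irreducible contains a nonzero vector negated by each of $j$ disjoint transpositions if and only if its level is at least $j$. It contains a nonzero vector alternating under $S_{j+1}$ only if its level is at least $j$.
- **(R3)** The relabelings of $\prod_{i=1}^j(\theta_{2i-1}-\theta_{2i})$ span an irreducible module $H_j$ of dimension $\binom mj-\binom m{j-1}$.

## 3 Mixtures of Random Utility Models for Partial Orders

Fix $l_1\ge0$ and $l_2,l_3\ge1$. Let $\Phi$ consist of the top-$l_1$ structure, the $l_2$-way structures on all sets of size $l_2$, and the choice structures on all sets whose size lies in $(l_2,l_3]$. The values $l_1=0$, $l_2=1$ and $l_3=1$ mean that the corresponding data are absent. Put

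$$l=\max(l_1,l_2,l_3),\qquad d=\max(l_1,\,l_2-1,\,l_3-1).$$

We assume throughout that $m\ge2l+2$. All implied constants, and the meaning of "large $m$", depend only on $l$.

**Definition 2 ($k$-RUM-$\Phi$).** The parameters are positive mixing coefficients $\alpha_1,\dots,\alpha_k$ summing to one, components $\theta^{(1)},\dots,\theta^{(k)}\in E$, and a positive probability vector $(\phi_s)_{s\in\Phi}$. An order $O$ with structure $s$ has probability $\phi_s\sum_r\alpha_rP_O(\theta^{(r)})$.

For Gumbel noise this is the model of [19]. Since $\phi_s$ is the total probability of structure $s$, it is always identified, and we omit it from now on.

**Definition 3 (Generic identifiability).** The model is *generically identifiable* if almost every parameter is determined by its distribution, among all parameters, up to permuting the components. It is *generically locally identifiable* if almost every parameter is determined by its distribution within some neighborhood.

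Let $V_{\rm top}$ be the span of the functions $P_O$ for top-$l_1$ orders. Let $V_{\rm loc}$ be their span for the other orders in $\Phi$. We include the constants in both spaces, and put $V=V_{\rm top}+V_{\rm loc}$. The probabilities of shorter orders of the same three kinds also lie in $V$.

**Lemma 1.** *For every noise distribution, $\dim V=N$. The only $S_m$-invariant functions in $V$ are the constants.*

*Proof.* By spreading out the coordinates of $\theta$, we can make any given linear order have probability close to one. So the probabilities of the $m!$ linear orders are linearly independent functions. Thus $V$ is isomorphic, as an $S_m$-module, to the span of the indicator functions of the observable events. This gives the second claim and shows that the dimensions do not depend on $\rho$.

For $S\subseteq[m]$, let $L_S$ be spanned by the constants, the orders on at most $l_2$ elements of $S$, and the choices among at most $l_3$ elements of $S$. Choose a complement $C_S$ of $\sum_{S'\subsetneq S}L_{S'}$ in $L_S$.

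We claim that the sum of the $C_S$ is direct. Suppose $\sum_Sf_S=0$ with $f_S\in C_S$, and let $S_0$ be maximal with $f_{S_0}\ne0$. Moving all alternatives outside $S_0$ to the bottom, in a fixed order, fixes $L_{S_0}$ and maps $L_S$ into $L_{S\cap S_0}$. Hence $f_{S_0}\in\sum_{S'\subsetneq S_0}L_{S'}$, a contradiction.

If $|S|\le l_2$, then $\dim L_S=|S|!$, so $\dim C_S=D_{|S|}$ by binomial inversion. For the remaining terms we use Plackett-Luce weights $\gamma_i=e^{\theta_i}$. A combination of choice probabilities on $S$ is a linear form divided by $\gamma(S)=\sum_{i\in S}\gamma_i$. Unless it is constant, it has a pole along $\gamma(S)=0$, which no smaller set provides. So $\dim C_S=|S|-1$ for $l_2<|S|\le l_3$.

Finally, the poles of $V_{\rm top}$ have $|S|>m-l_1$, and those of $V_{\rm loc}$ have $|S|\le l$. A function in both spaces has no poles and is homogeneous of degree zero, so it is constant. This gives (1). ∎

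The *leading form* of a nonzero analytic function is the nonzero homogeneous part of lowest degree in its Taylor series at $0$. Let $V_j\subseteq V$ consist of the functions that vanish to order at least $j$ at $0$. Let $G_j\cong V_j/V_{j+1}$ be the space of their Taylor terms of degree $j$.

**Lemma 2.** *For $1\le j\le d$, some $f\in V$ is negated by each of $(1\,2),\dots,(2j-1\ \,2j)$ and has leading form $\prod_{i\le j}(\theta_{2i-1}-\theta_{2i})$. If $j\le l_1$, we can take $f\in V_{\rm top}$. In particular, $H_j\subseteq G_j$.*

*Proof.* Write $F_i=F(x-\theta_i)$ and $\rho_i=\rho(x-\theta_i)$. The probability of choosing $a$ from $S$ is $\int\rho_a\prod_{i\in S\setminus\{a\}}F_i\,dx$. A function negated by the $j$ transpositions is divisible by the stated product. So it suffices to check that the coefficient of this product is nonzero.

If $j<\max(l_2,l_3)$, take
$$f=\int\rho_m\prod_{i\le j}(F_{2i}-F_{2i-1})\,dx.$$
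This is a combination of choices among $j+1$ alternatives. The coefficient is $\int\rho^{j+1}>0$.

If $j\le l_1$, take
$$f=\int(\rho_{2j-1}F_{2j}-\rho_{2j}F_{2j-1})\prod_{i<j}(F_{2i}-F_{2i-1})\prod_{i>2j}F_i\,dx .$$
This is a combination of choices from sets that omit $j-1$ alternatives, and these choices are determined by the top-$j$ order. Integrating by parts, the coefficient is
$$\int\rho^{j-1}(\rho^2-\rho'F)F^{m-2j}=\frac{m-j+1}{j}\int\rho^{j+1}F^{m-2j}>0.\qquad∎$$

## 4 (Non-)identifiability of $k$-RUM-$\Phi$

**Theorem 1.** *For every $l$ there is $m_0$ such that the following hold for all $m\ge m_0$ and every analytic noise distribution.*

*(a) If $km>N$, then $k$-RUM-$\Phi$ is not generically identifiable, even locally.*

*(b) If $km<N-\binom m2$, then it is generically identifiable.*

*(c) Suppose $l_1\ge5$ or $\max(l_2,l_3)\ge6$. Then it is generically locally identifiable if and only if $km\le N$, and it is generically identifiable if $(k+1)m\le N$.*

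Let $\delta_x\in V^*$ denote evaluation at $x\in E$. The distribution of the data is equivalent to

$$\Psi(\alpha,x_1,\dots,x_k)=\sum_r\alpha_r\delta_{x_r}\in V^*.$$

Since $1\in V$, the vector $\Psi$ determines $\sum_r\alpha_r$. We may therefore let $\alpha$ range over $(0,\infty)^k$ without affecting Definition 3. The domain of $\Psi$ then has dimension $km$.

Write $J_xf=(f(x),\nabla f(x))\in\mathbb R\times E$. Let $T_x\subseteq V^*$ be spanned by these $m$ functionals. The image of the derivative of $\Psi$ is $T_{x_1}+\dots+T_{x_k}$. We call $V$ *$k$-regular* if this sum has dimension $km$ for some points, or equivalently for general points. We call $f$ *singular* at $x$ if $J_xf=0$.

The main work is the following theorem, proved in Section 5.

**Theorem 2.** *For large $m$, the space $V$ is $k$-regular in each of the following cases:*

*(i) $d\ge2$ and $(k-1)m<N-\binom m2$;*

*(ii) $d\ge5$ and $km\le N$.*

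One spare component turns this local statement into a global one.

**Lemma 3.** *If $d\ge2$ and $V$ is $(k+1)$-regular, then $k$-RUM-$\Phi$ is generically identifiable.*

*Proof.* The proof has two steps.

**Step 1.** *For general $x_1,\dots,x_k$, the functions in $V$ that are singular at all these points have Hessians with no common kernel vector at any $x_r$.*

We first establish the following property for all $x$ near $0$.

> $(*)$ If $v\ne0$ and $\nabla^2f(x)(v,v)=\nabla^2f(x)(v,w)=0$ for every $f\in V$ singular at $x$, then $w$ is a multiple of $v$.

At $x=0$ we use $H_2\subseteq G_2$. The first equation gives $(v_a-v_b)(v_c-v_e)=0$ for all distinct $a,b,c,e$. So all coordinates of $v$ but one, say the $i$th, are equal. The second equation then gives $w_c=w_e$ for all $c,e\ne i$, as required. Since $1\in V$ and $H_1\subseteq G_1$, the map $J_0$ is onto. Thus $\ker J_x$ varies continuously near $0$. By compactness of the set of orthonormal pairs $(v,w)$, property $(*)$ holds near $0$.

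The assertion of Step 1 is a rank condition. If it is false, then by symmetry it fails at the first point of a general configuration $(x,P)$, where $P=(p_1,\dots,p_{k-1})$. Fix a general $x$ near $0$. Let $D(v,w)\in V^*$ be the functional $f\mapsto\nabla^2f(x)(v,w)$, and put $T_P=\sum_iT_{p_i}$. On a small ball of general $P$ there is an analytic unit vector $v(P)$ with
$$D(v(P),w)\in T_x+T_P\qquad\text{for all }w.$$

Obtain $P'$ from $P$ by replacing $p_i$ with a nearby general point. By $(k+1)$-regularity,
$$(T_x+T_P)\cap(T_x+T_{P'})=T_x+T_{P\setminus p_i}.\tag{3}$$
Since $D$ is symmetric, $D(v(P),v(P'))$ lies in this intersection. Letting $P'\to P$, and then intersecting over $i$, gives $D(v(P),v(P))\in T_x$.

Differentiating in $P$ gives $D(v,\dot v)\in T_x$. By $(*)$, $\dot v$ is a multiple of the unit vector $v$, so $v$ is constant. Now (3) applies to $D(v,w)$ for every $w$, and gives $D(v,w)\in T_x$. This contradicts $(*)$.

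**Step 2.** Let $Z$ be a closed null set of parameters, outside which $\Psi$ is an immersion and Step 1 applies. The set $\Psi(Z)$ has zero $km$-dimensional Hausdorff measure. Therefore $\Psi^{-1}(\Psi(Z))$ is null.

Suppose that generic identifiability fails. By a countable covering, there are balls $B,B'$ outside $Z$ with three properties: $\Psi$ embeds both; $B'$ is disjoint from every copy of $B$ obtained by permuting components; and $\Psi(B)\cap\Psi(B')$ has positive measure. Two analytic submanifolds of the same dimension that meet in positive measure coincide near some point. So on an open subset of $B$ there is an analytic map $(\alpha,p)\mapsto(\beta,q)\in B'$ with
$$\sum_i\alpha_i\delta_{p_i}=\sum_j\beta_j\delta_{q_j},\qquad \sum_iT_{p_i}=\sum_jT_{q_j}.$$

Fix $p$ and vary $\alpha$. The functions singular at all $q_j$ are exactly those singular at all $p_i$. For each of them, differentiating $\nabla f(q_j)=0$ gives $\nabla^2f(q_j)\,\partial_\alpha q_j=0$. By Step 1, $q$ does not depend on $\alpha$. Hence the $\delta_{p_i}$ and the $\delta_{q_j}$ span the same $k$-dimensional space $\Pi$.

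Write $\delta_{q_j}=\sum_ic_i(p)\delta_{p_i}$. Differentiating in $p_i$ shows that $T_{p_i}\subseteq T_{q_j}+\Pi$ whenever $c_i\ne0$. Modulo $\Pi$, the spaces $T_{p_i}$ are independent of dimension $m-1$, and $T_{q_j}$ has dimension at most $m-1$. So exactly one $c_i$ is nonzero. Since $1\in V$, we get $\delta_{q_j}=\delta_{p_i}$.

The space $V$ separates points. Indeed, it contains either all pairwise probabilities or all top-1 probabilities. Pairwise probabilities are strictly monotone in $\theta_a-\theta_b$. If $\theta'\ne\theta$, an alternative maximizing $\theta'_a-\theta_a$ has a strictly larger top-1 probability under $\theta'$.

Thus $q$ is a permutation of $p$. The coefficients agree because the $\delta_{p_i}$ are independent. This contradicts the choice of $B'$. ∎

*Proof of Theorem 1.* For (a), the derivative of $\Psi$ has constant rank at most $N<km$ near a general parameter. So the fiber through that parameter has positive dimension.

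For (b), if $d\le1$ then $N\le m+\binom m2$ and the claim is empty. Otherwise Theorem 2(i) gives $(k+1)$-regularity, and Lemma 3 applies.

For (c), combine (a), Theorem 2(ii) and Lemma 3, noting that an immersion is locally injective. ∎

## 5 Regularity of the Observable Probabilities

The *rank* of a space $U$ of analytic functions on $E$ is $\operatorname{rk}U=\max_x\dim J_xU\le m$. Requiring singularity at a general point lowers $\dim U$ by exactly $\operatorname{rk}U$. A large subspace of $V$ with small rank would obstruct regularity. We first rule out invariant subspaces of this kind.

### 5.1 Invariant Subspaces

**Lemma 4.** *Let $f\ne0$ be a translation-invariant analytic function of $t$ of the coordinates, with $f(0)=0$. Let $m\ge t^2$, and let $U$ be the span of the relabelings of $f$. Then the gradients of $U$ span $E$ at a general point. If $f$ is not a polynomial, then $\operatorname{rk}U=m$.*

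*Proof.* We may assume that $f$ depends on each of its $t\ge2$ arguments. For $s\ge t$ and $x\in\mathbb R^s$, let $Z_s(x)$ be the space of *relations* $(\lambda,\xi)\in\mathbb R\times\mathbb R^s$ such that
$$\lambda g(x)+\xi\cdot\nabla g(x)=0$$
for every relabeling $g$ of $f$ within $[s]$. The multiples of $(0,\mathbf 1)$ are *trivial* relations. Let $z_s$ be the dimension of $Z_s(x)$ for general $x$. If $z_m=1$, both claims hold, so assume $z_m\ge2$.

At a general point, each relabeling has nonzero derivatives in all $t$ of its arguments. So $\lambda$ and any $t-1$ entries of $\xi$ determine a relation. It follows that $z_t\le t$ and that the projections $Z_{s+1}\to Z_s$ are injective. Among $z_t\ge z_{2t}\ge\dots\ge z_{t^2}\ge2$, two consecutive terms are equal. Hence for some $s$ the projection $Z_{s+t}(x,y)\to Z_s(x)$ is bijective for general $(x,y)\in\mathbb R^s\times\mathbb R^t$.

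Fix a general $x$ and any nontrivial $(\lambda,\xi)\in Z_s(x)$. Its extension has $\xi_{s+i}=v(y_i)$, where $v$ is the meromorphic function
$$v(u)=-\frac{\lambda f+\sum_{i<t}\xi_i\partial_if}{\partial_tf}(x_1,\dots,x_{t-1},u).$$
Apply the extended relation to the relabeling $f(y)$. This gives the identity
$$\lambda f(y)+\sum_{i=1}^tv(y_i)\,\partial_if(y)=0 .$$

Let $\nu\ge1$ be the order of vanishing of $f$ at $0$. By translation invariance, $f$ has the same order at every point $u\mathbf 1$, and we may replace $v(y_i)$ by $v(y_i)-v(u)$. Comparing terms of degree $\nu$ at $u\mathbf 1$ gives $\lambda+\nu v'(u)=0$ wherever $v$ is analytic. So $v$ is affine with slope $-\lambda/\nu$.

If $\lambda=0$, the extended relation agrees with a trivial one in $t$ entries and is therefore trivial. Thus every nontrivial relation has $\lambda\ne0$, in $Z_s$ and hence in $Z_m$. This proves the first claim. The identity now reads $y\cdot\nabla f=\nu f$, so the analytic function $f$ is a homogeneous polynomial. This proves the second claim. ∎

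**Lemma 5.** *Let $d\ge2$. There is $\eta>0$, depending only on $l$, such that for large $m$ every $S_m$-invariant subspace $U\subseteq V$ with $0<\operatorname{rk}U<m$ satisfies*
$$\dim U\le(1-\eta)\,\frac{\operatorname{rk}U}{m}\,N.$$

*Proof.* Each observable order names at most $l$ alternatives. By (R1), $V$ is a sum of $O(1)$ irreducibles of level at most $l$. Also $N=\Theta(m^l)$ with $l\ge2$, so the lemma holds if $U$ consists of constants. Assume that it does not. We prove four claims.

**Claim 1.** $\operatorname{rk}U\ge m/2-l$.

By Lemma 1, $S_m$ acts nontrivially on $U$. So the commuting transpositions $\tau_i=(2i-1\ \,2i)$ have a joint eigenvector in $U$ that is negated by exactly $j\ge1$ of them. By (R2), $j\le l$. Relabeling gives, for each $j\le i\le\lfloor m/2\rfloor$, a joint eigenvector $f_i\in U$ negated by exactly $\tau_1,\dots,\tau_{j-1},\tau_i$.

Use the coordinates $u_i=\theta_{2i-1}-\theta_{2i}$, completed by linear coordinates fixed by all $\tau_i$. In any monomial of the leading form of $f_i$, the exponent of $u_{i'}$ for $i'\ge j$ is odd exactly when $i'=i$. So the lexicographically first monomials of these forms have linearly independent exponent vectors. The forms are therefore algebraically independent, and their Jacobian has a nonzero maximal minor. That minor is the leading form of the corresponding minor for the $f_i$. This proves the claim.

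**Claim 2.** *$U\cap V_{\rm loc}$ contains no irreducible of level $l$.*

Otherwise, by (R2), it contains some $f\ne0$ negated by $\tau_1,\dots,\tau_l$. The projection $\prod_{i\le l}(1-\tau_i)/2$ fixes $f$. It kills every generator of $V_{\rm loc}$ that does not involve exactly one alternative from each of the $l$ pairs. So $f$ depends only on $\theta_1,\dots,\theta_{2l}$. It vanishes at $0$ and is bounded, so it is not a polynomial. Lemma 4 gives $\operatorname{rk}U=m$, a contradiction.

**Claim 3.** *If $U\cap V_{\rm top}$ contains an irreducible of level $l$, then $\operatorname{rk}U\ge m-l$.*

In this case $l_1=l$, and $U$ contains a combination $f=\sum_wc_wP_w$ of top-$l$ probabilities that is not a combination of top-$(l-1)$ probabilities. So there is a prefix $w'$ of length $l-1$ for which $c_{w'a}$ is not constant in $a\in S=[m]\setminus w'$.

Send the parameters of the alternatives in $w'$ to $+\infty$, in the order of $w'$ and with gaps tending to infinity. By (2) and dominated convergence, $f$ and its derivatives in $\theta_S$ converge to those of
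$$\sum_{a\in S}c_{w'a}\Pr(a\text{ is chosen from }S).$$
At $\theta_S=0$, the gradient of this function is $|S|\int\rho^2F^{|S|-2}$ times the centered vector $(c_{w'a})_{a\in S}$, which is nonzero. Its relabelings within $S$ span a space of dimension $|S|-1=m-l$. The corresponding gradients are then independent at some finite point.

**Claim 4.** *If $l_1=l$, then $U$ does not contain all level-$l$ irreducibles of $V_{\rm top}$.*

Suppose it does. By Lemma 2 and (R2), the leading forms of $U$ include $H_l$. By (R2), $U$ also contains the nonzero function
$$\sum_{\sigma\in S_{l+1}}\operatorname{sgn}(\sigma)\,P_{(\sigma(1),\dots,\sigma(l))}.$$
Its leading form $g$ is alternating in $l+1$ variables, so it has degree $l'\ge\binom{l+1}2>l$.

Leading forms are limits of functions $\varepsilon^{-\nu}f(\varepsilon y)$, so $\operatorname{rk}U\ge\operatorname{rk}(H_l+\mathbb Rg)$. Suppose $\lambda h(y)+\xi\cdot\nabla h(y)=0$ for all $h\in H_l+\mathbb Rg$, where $y\in E$ is general and $\xi\in E$. Euler's identity and Lemma 4, applied to $H_l$, give $\xi=-\lambda y/l$. Taking $h=g$ gives $\lambda(1-l'/l)g(y)=0$. So $\lambda=0$ and $\xi=0$. Hence $\operatorname{rk}U=m$, a contradiction.

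We now combine the claims. If $U\cap V_{\rm top}$ contains an irreducible of level $l$, then $\operatorname{rk}U\ge m-l$ by Claim 3. Moreover $N-\dim U=\Omega(N)$ by Claim 4 and (R1). The lemma follows in this case.

Otherwise, using Claim 2, both $U\cap V_{\rm top}$ and $U\cap V_{\rm loc}$ have dimension $O(m^{l-1})$. Hence
$$\dim U\le\min(\dim V_{\rm top},\dim V_{\rm loc})+O(m^{l-1})\le(1/3+o(1))N.$$
For the last inequality, note that the minimum is $O(m^{l-1})$ if $l_1<l$. If $l_1=l$, then $\dim V_{\rm top}\sim m^l$ and $\dim V_{\rm loc}\le(1/2+o(1))m^l$. Claim 1 completes the proof. ∎

### 5.2 Adding Components One at a Time

Let $Y$ be a finite-dimensional $S_m$-module. A *probe of width $r\le m$* is a family of linear maps $A_x:Y\to\mathbb R^r$, analytic in $x\in E$, such that $\ker A_{\sigma x}=\sigma\ker A_x$ for all $\sigma\in S_m$. Put $\operatorname{rk}_AU=\max_x\dim A_xU$. For example, $J$ is a probe of width $m$ on $V$.

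**Lemma 6.** *Let $A$ and $B$ be probes on $Y$. Suppose that $A$ has width $r$ and has positive rank on every nonzero subspace. Let $W$ be the subspace killed by $A$ at $t$ general points and by $B$ at $a$ general points, and suppose $\operatorname{rk}_AW<r$. Assume one of the following:*

*(i) $a=0$ and $\dim W>\binom r2$, in which case put $M=0$;*

*(ii) $\dim W>m^2$, in which case put $M=(a+m)m$.*

*Then there is an invariant subspace $U\subseteq Y$ with $0<\operatorname{rk}_AU<r$ and*
$$\dim U\ge\frac{\operatorname{rk}_AU}{r}\,(\dim Y-M).$$

*Proof.* As long as adding one general point lowers $\operatorname{rk}_AW$, add it. In case (i) allow only $A$-points, and in case (ii) allow both kinds.

In case (i), the successive losses of dimension are distinct ranks below $r$, with sum at most $\binom r2$. In case (ii), there are fewer than $m$ steps, and each loses at most $m$ dimensions. So we stop with $W\ne0$. Let $P$ be the final configuration, let $t$ now denote its number of $A$-points, and put $\kappa=\operatorname{rk}_AW(P)$. Then $0<\kappa<r$ and
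$$\dim Y\le\dim W(P)+tr+M.\tag{4}$$

For general $x$, adding a general point $p'$ of an allowed kind leaves $A_xW(P)$ unchanged. The same holds with the roles of $p'$ and a point of $P$ of that kind exchanged. So replacing one point of $P$ leaves $A_xW(P)$ unchanged. Replacing the points one by one gives $A_xW(P)=A_xW(P')$ for almost all $(x,P,P')$.

Let $U$ be the smallest subspace that contains $W(P)$ for almost every $P$. It exists because $Y$ is finite-dimensional. It is invariant because relabeling preserves null sets. By Fubini's theorem, for almost every $x$ the space $A_xW(P)$ is almost everywhere equal to a fixed space of dimension $\kappa$. By minimality, $A_xU$ equals this space. Hence $\operatorname{rk}_AU=\kappa$.

Now impose the $t$ general $A$-points on $U$ one at a time. Each intermediate space contains $W(P)$, so it has rank $\kappa$, and the next point removes $\kappa$ dimensions. Thus
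$$\dim U\ge\dim W(P)+t\kappa\ge\frac\kappa r\,(\dim W(P)+tr),$$
and (4) finishes the proof. ∎

*Proof of Theorem 2(i).* Apply Lemma 6(i) with $Y=V$ and $A=J$. Its conclusion contradicts Lemma 5. So each new general point imposes $m$ independent conditions as long as more than $\binom m2$ dimensions remain. ∎

### 5.3 The Last Components

The preceding argument leaves about $m^2/2$ dimensions unused. Conditions that come one at a time have no such loss: on any space of analytic functions of dimension at least $b$, evaluations at $b$ general points are independent. We will arrange that the last conditions have this form.

*Proof of Theorem 2(ii).* It suffices to treat $k=\lfloor N/m\rfloor$. Put $e=N-km$, so that $0\le e<m$. By Lemma 2, $H_j\subseteq G_j$ for $j=3,4,5$.

The gradient is a probe of width $n$ on $H_j$. It has rank $n$ by Lemma 4, and $H_j$ is irreducible. So Lemma 6(i) gives the following fact.

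> $(**)$ If $sn\le\dim H_j-m^2$, then the gradients at $s$ general points impose $sn$ independent conditions on $H_j$.

We use four groups of points, of sizes $a,b,c,t$. Let $G=G_0\oplus\dots\oplus G_4$, so that $\dim G=N-\dim V_5$. Define
$$c=m^2,\qquad b=\Big\lfloor\frac{\dim H_4-m^2}{n}\Big\rfloor-c,\qquad a=\dim G-cm-bn,\qquad t=k-a-b-c.$$
Then $b=\Theta(m^3)$. Step 1 below shows that $a\ge0$. Since $\dim G\le\binom{m+3}4=\dim H_4+O(m^3)$, we have $a=O(m^3)$. Since $N=\Omega(m^5)$, we have $t>0$. The definitions give
$$\dim V_5=an+tm+b+e.\tag{5}$$

**Step 1.** *For general points $z_1,\dots,z_c$, $q_1,\dots,q_b$ and $p_1,\dots,p_a$, the following map on $G$ is onto:*
$$g=g_0+\dots+g_4\ \longmapsto\ \big((J_{z_i}g)_i,\ (\nabla g_4(q_i))_i,\ (g_4(p_i))_i\big).\tag{6}$$

The vector $J_zg$ is equivalent to the pair $(\nabla g(z),\ 4g(z)-z\cdot\nabla g(z))$. On $H_3\oplus H_4$, the second entry equals $g_3(z)$. These $c$ values are independent on $H_3$. By $(**)$, the $b+c$ gradients are independent on $H_4$. So the first two groups of conditions in (6) are independent, and their common kernel $K\subseteq G$ has dimension $a$.

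No nonzero polynomial of degree at most three is singular at $c\ge\binom{m+1}2$ general points. It suffices to check this for the vertices and edge midpoints of a simplex in $E$. In barycentric coordinates, the polynomial becomes a cubic form in $m$ variables. Each of its partial derivatives is a quadratic form that vanishes at all coordinate vectors and their pairwise sums, and so is zero.

Therefore $g\mapsto g_4$ is injective on $K$. The values of $g_4$ at $a$ general points are then independent on $K$, which proves Step 1.

**Step 2.** *For $h\in V_5$, let $h_5$ be its Taylor term of degree five. For general $p_i$, $q_i$ and $x_1,\dots,x_t$, the following map on $V_5$ is onto:*
$$h\ \longmapsto\ \big((\nabla h_5(p_i))_i,\ (J_{x_i}h)_i,\ (h_5(q_i))_i\big).\tag{7}$$

Consider the probe $B_ph=\nabla h_5(p)$ on the invariant space $V_5$. By $(**)$ for $H_5$, it imposes independent conditions at up to $a+b$ general points.

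Apply Lemma 6(ii) with $Y=V_5$, $A=J$, and at most $a+b$ points for $B$. Here $\dim Y-M=N-O(m^4)=(1-o(1))N$, so its conclusion contradicts Lemma 5. Consequently, after the $B$-conditions are imposed, each general $x_i$ imposes $m$ independent conditions as long as more than $m^2$ dimensions remain. We use this twice.

First take $a$ points for $B$. By (5) and $b>m^2$, the first two groups of conditions in (7) are independent. Their common kernel $W$ has dimension $b+e$.

Next take $a+b$ points for $B$, and let $W'$ be the kernel of these $B$-conditions alone. Then $V_6\subseteq W'$, and for large $m$,
$$\dim W'=tm+e-b(n-1)\le(t-m^2)m.$$
Each $x_i$ removes $m$ dimensions from $W'$ until at most $m^2$ remain. After that, each removes at least one until none remain. So no nonzero function in $W'$ is singular at all $t$ points. In particular, $W\cap V_6=0$.

Thus $h\mapsto h_5$ is injective on $W$. The values of $h_5$ at $b$ general points are then independent on $W$, which proves Step 2.

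**Step 3.** Fix points for which both (6) and (7) are onto. For $\varepsilon>0$, consider the $k$ points
$$\varepsilon^6z_i,\qquad\varepsilon^4q_i,\qquad\varepsilon^2p_i,\qquad x_i .\tag{8}$$
For each $j\le4$, choose a linear map $g_j\mapsto\hat g_j$ from $G_j$ to $V_j$ such that $g_j$ is the degree-$j$ term of $\hat g_j$. Then
$$(g,h)\ \longmapsto\ f_\varepsilon=h+\sum_{j=0}^4\varepsilon^{27-6j}\,\hat g_j$$
is an isomorphism from $G\oplus V_5$ onto $V$. Taylor's theorem gives the following expansions, together with their first derivatives in $y$:
$$
\begin{aligned}
f_\varepsilon(\varepsilon^6y)&=\varepsilon^{27}g(y)+O(\varepsilon^{30}),\\
f_\varepsilon(\varepsilon^4y)&=\varepsilon^{19}g_4(y)+\varepsilon^{20}h_5(y)+O(\varepsilon^{21}),\\
f_\varepsilon(\varepsilon^2y)&=\varepsilon^{10}h_5(y)+\varepsilon^{11}g_4(y)+O(\varepsilon^{12}),\\
f_\varepsilon(y)&=h(y)+O(\varepsilon^3).
\end{aligned}
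$$

In each line, write $\varphi(y)$ for the left side. The following quantities are invertible linear transforms of $Jf_\varepsilon$ at the corresponding points of (8). Their limits as $\varepsilon\to0$ follow from Euler's identity.

| Point $y$ | Quantity | Limit |
|---|---|---|
| $z_i$ | $\varepsilon^{-27}J_y\varphi$ | $J_{z_i}g$ |
| $q_i$ | $\big(\varepsilon^{-19}\nabla\varphi,\ \varepsilon^{-20}(y\cdot\nabla\varphi-4\varphi)\big)$ | $(\nabla g_4(q_i),\ h_5(q_i))$ |
| $p_i$ | $\big(\varepsilon^{-10}\nabla\varphi,\ \varepsilon^{-11}(5\varphi-y\cdot\nabla\varphi)\big)$ | $(\nabla h_5(p_i),\ g_4(p_i))$ |
| $x_i$ | $J_y\varphi$ | $J_{x_i}h$ |

The limiting map from $G\oplus V_5$ to $\mathbb R^{km}$ is the direct sum of (6) and (7), so it is onto. Surjectivity is an open condition. Hence, for small $\varepsilon$, the $km$ functionals at the points (8) are independent, and $V$ is $k$-regular. ∎

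## 6 Conclusions and Future Work

For many alternatives, the number of components that structured partial orders generically identify is governed by the count $N/m$, whatever the analytic noise distribution. Orders that name $l\ge3$ alternatives identify $\Theta(m^{l-1})$ components, although the worst-case number in [19] is bounded. Formula (1) also shows that the contributions of top-$l_1$ data and of data on small subsets add.

Several questions remain. We have not decided global identifiability at $k=\lfloor N/m\rfloor$. When $l_1\le4$ and $l_2,l_3\le5$, our bounds leave a window of length $(m-1)/2$. We have not estimated $m_0$, and the proof uses the fact that $\Phi$ is invariant under relabeling. Finally, our results concern exact distributions. The sample size and running time needed to learn a mixture near the threshold are not addressed here.
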